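# The Time–Memory Tradeoff of Active-Set Methods With Stored Warm Starts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Explicit model predictive control (MPC) stores every optimal active set, and online optimization stores none. Intermediate schemes keep a table of active sets and leave the rest to an active-set solver. This paper determines how large such a table must be, in the worst case and up to factors polynomial in the problem dimensions, to guarantee at most $T$ iterations on a strictly convex multiparametric quadratic program (QP) in exact arithmetic. For a parametric active-set solver the answer is $n_r/T$, where $n_r$ counts the bases that are optimal for some parameter. For the Goldfarb–Idnani solver with the most-violated or first-violated rule it is $n_d/T$, where $n_d$ counts the bases that are dual feasible for some parameter. The table can be built without the explicit solution. If one random iterate is stored whenever the budget is exceeded, then with high probability the total number of overruns obeys the same bounds, for any sequence of parameters. For the parametric solver, a weighted version comes within a polynomial factor of the smallest table for the given problem. The lower bounds hold for one fixed second-order plant with a discounted cost and a suitable constraint order, even when the best table entry is found for free. Finally, for any selection rule, adding $O(\log S)$ constraints and two parameters to a QP defeats every table of $S$ warm starts for the Goldfarb–Idnani solver.**

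***Index Terms*—Active-set methods, complexity certification, linear model predictive control (MPC), partial enumeration, quadratic programming (QP), time–memory tradeoff.**

## I. Introduction

An embedded model predictive controller has to fit into a given memory and return its move within a given time. For linear MPC, two standard implementations sit at opposite ends of this compromise. Explicit MPC solves the underlying quadratic program (QP) offline and stores a piecewise affine law [2]. Implicit MPC solves the QP online, often by an active-set method such as the dual method of Goldfarb and Idnani (GI) [3] or a parametric method [4], [5].

Cimini and Bemporad [1] showed how to compute the exact worst-case cost of the GI solver for a given controller. Their approach has since been extended to other solvers [6], [7]. They also used it to exchange memory for time: worst-case partial enumeration (WCPE) stores the regions in which the solver is slowest, and runs the solver from a cold start elsewhere. Other combinations of stored data and online optimization include partial enumeration [8], piecewise affine and learned warm starts [9], [11], the schemes in [10], and constraint removal [12].

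These works leave two questions open. How much memory does a prescribed worst-case iteration count require? Can that memory be filled well when the explicit solution is too large to compute?

This paper answers both questions for tables of starting active sets. We consider strictly convex QPs with $m$ constraints and $n_\theta$ parameters, solved in exact arithmetic. A basis is a linearly independent set of constraints. Let $n_r$ and $n_d$ be the numbers of bases that are optimal and dual feasible, respectively, for some parameter. Generically, $n_r$ is the number of regions of the explicit solution. We prove the following results.

1. A budget of $T$ iterations can always be met with $O(mn_\theta\, n_r/(T+1))$ stored bases by a parametric solver, and with $O(mn_\theta\, n_d/(T+1))$ by the GI solver. No conditioning or nondegeneracy assumption is needed. In particular, the exact solution can be evaluated with memory and flops that are both $\sqrt{n_r}$ times a polynomial in the dimensions.
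2. Such tables can be built during operation, by storing one random iterate after each overrun. This holds for the parametric solver and for GI with either of the two selection rules in [1]. With high probability, the bounds above limit the number of overruns over the whole lifetime of the controller. For the parametric solver, a weighted draw comes within a polynomial factor of the best table *for the given problem*.
3. The worst-case bounds are tight up to polynomial factors. For one fixed plant with a discounted cost and horizon $N$, we have $n_r<2^{N+1}$. Yet every table of $1\le S<2^N$ bases leaves a parameter that costs the GI solver at least $2^N/(8S)$ iterations. This holds for the most-violated rule, and for the first-violated rule with the stages listed backward. On the same problem, WCPE needs at least $2^{N-1}$ iterations until it stores more than half of the explicit solution.
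4. Any strictly convex QP can be extended by $2N$ constraints and two parameters so that no table of fewer than $2^N$ bases spares the GI solver a cold start on the original QP. This holds for every selection rule.

Exponentially long runs are not new in themselves. They are known for the simplex method [13], for parametric paths [14], [15], and for Wolfe's method [16]. Disser and Mosis [17] recently obtained them for Wolfe's original rule and the Lawson–Hanson algorithm, both close relatives of the GI solver. A single hard instance is defeated by one stored solution, however, so a lower bound for the GI solver with a table must control all starting sets at once.

The upper bounds adapt ideas from other fields. Starting a local search from the best of a random sample goes back to Aldous [18], and is used for point location in [19]. Our tables are $\varepsilon$-nets [20]. Building a net by sampling from a set that it misses is due to Mustafa [21], and our weighted draw is a variant of online set cover [22]. We prove the versions that we need. To our knowledge, matching worst-case bounds between table size and iterations have not been given before for these solvers.

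Section II states the problem and Section III describes the solvers. Section IV constructs the tables, and Section V proves the lower bounds. Section VI gives an example and Section VII concludes.

## II. MPC and QP Problem

After elimination of the states, linear MPC with a quadratic cost and polyhedral constraints takes the form

$$
\min_z\ f(z)\triangleq\tfrac12 z'Hz+\theta'F'z\qquad \text{s.t.}\quad Gz\le W\theta+w. \tag{1}
$$

Here $z\in\mathbb R^n$, $G\in\mathbb R^{m\times n}$, and $H$ is assumed symmetric and positive definite. The parameter $\theta$ ranges over a convex polyhedron $\Theta\subseteq\mathbb R^{n_\theta}$, and $m,n_\theta\ge1$. We assume that (1) is feasible at some $\theta_0\in\Theta$. It may be infeasible at other parameters.

Let $M=GH^{-1}G'$ and $d(\theta)=w+(W+GH^{-1}F)\theta$. By stationarity, a multiplier vector $\pi$ determines a primal point and a slack vector:

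$$
z=-H^{-1}(F\theta+G'\pi),\qquad s=W\theta+w-Gz=d(\theta)+M\pi. \tag{2}
$$

The point $z$ is optimal if $\pi\ge0$, $s\ge0$, and $\pi's=0$.

## III. Active-Set Solvers

### A. Preliminaries

*Definition 1:* A *basis* is a set $\mathcal A\subseteq\{1,\dots,m\}$ such that the rows of $G_{\mathcal A}$ are linearly independent. Its *basic solution* $(z^{\mathcal A},\pi^{\mathcal A},s^{\mathcal A})$ is the solution of (2) with $s_i=0$ for $i\in\mathcal A$ and $\pi_i=0$ for $i\notin\mathcal A$. The basis is *dual feasible* at $\theta$ if $\pi^{\mathcal A}\ge0$, and *optimal* if also $s^{\mathcal A}\ge0$.

A feasible QP has an optimal basis. If $\mathcal A$ is dual feasible, then $z^{\mathcal A}$ minimizes $f$ subject to the inequalities in $\mathcal A$.

Let $v^{\mathcal A}\in\mathbb R^m$ collect $\pi_i^{\mathcal A}$ for $i\in\mathcal A$ and $s_i^{\mathcal A}$ for $i\notin\mathcal A$. Then $v^{\mathcal A}=B^{\mathcal A}d(\theta)$ for a constant matrix $B^{\mathcal A}$. This matrix is invertible, because $d=s-M\pi$ can be recovered from $v^{\mathcal A}$.

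*Definition 2:* The number of bases that are optimal at some $\theta\in\Theta$ is $n_r$. The number that are dual feasible at some $\theta\in\Theta$ is $n_d$. A *table* $\mathcal S$ is a set of bases, and $S=\#\mathcal S$.

Thus $n_r\le n_d\le2^m$, and a table occupies $mS$ bits. If $\Theta$ is full dimensional, then for almost every $w$ the number $n_r$ equals the number of full-dimensional critical regions. Indeed, the vectors $w$ for which $\mathcal A$ is optimal somewhere form a convex set. For $w$ in the interior of that set, $v^{\mathcal A}>0$ at an interior point of $\Theta$.

### B. Goldfarb–Idnani Algorithm

An iteration starts at a dual feasible basis and selects a violated constraint $p$. The *most-violated* rule selects the most negative slack, and the *first-violated* rule selects the smallest violated index. Ties are broken by index.

The multiplier $\tau$ of $p$ is then raised from zero. While the working set is $\mathcal A$,

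$$
\pi_{\mathcal A}=\pi^{\mathcal A}_{\mathcal A}-\tau M_{\mathcal A\mathcal A}^{-1}M_{\mathcal Ap},\qquad
s_p=s_p^{\mathcal A}+\tau\big(M_{pp}-M_{p\mathcal A}M_{\mathcal A\mathcal A}^{-1}M_{\mathcal Ap}\big). \tag{3}
$$

A constraint is dropped when its multiplier decreases to zero. When $s_p$ reaches zero, $p$ is added and the iteration is complete. If neither event can occur, the constraints in $\mathcal A\cup\{p\}$ are inconsistent and the solver reports infeasibility. We count completed iterations, so detecting infeasibility takes one further, incomplete iteration.

We use two properties of this method [3].

- Each completed iteration ends at a dual feasible basis with a strictly larger value of $f$.
- Every point visited, including those inside an iteration, is *admissible*: it satisfies (2) and $\pi\ge0$, and $s_i\le0$ whenever $\pi_i>0$.

Given a table, the solver starts from the member of $\mathcal S\cup\{\emptyset\}$ that has the largest $f(z^{\mathcal A})$ among those that are dual feasible at $\theta$.

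### C. Parametric Active-Set Algorithm

The parametric method [4], [5] follows the optimizer along a segment. We always use the segment from the fixed point $\theta_0$,

$$
\theta(t)=\theta_0+t(\theta-\theta_0),\qquad 0\le t\le1.
$$

Degeneracy is resolved lexicographically: $w$ is replaced by $w+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)'$, with $\varepsilon>0$ arbitrarily small and handled symbolically. For the perturbed problem, let

$$
I_{\mathcal A}=\{t\in[0,1]:\ v^{\mathcal A}(t)\ge0\}.
$$

Suppose that $I_{\mathcal A}$ is nonempty, with right endpoint $t^*$. If $t^*=1$, the solver returns $\mathcal A$. Otherwise a component $v_i^{\mathcal A}$ decreases through zero at $t^*$, and one iteration does the following.

1. If $i\in\mathcal A$, remove $i$.
2. If $i\notin\mathcal A$ and $\mathcal A\cup\{i\}$ is a basis, add $i$.
3. Otherwise write $G_i=\beta'G_{\mathcal A}$. If $\beta\le0$, stop and report infeasibility. If not, exchange $i$ for the index $j$ that minimizes $\pi_j^{\mathcal A}(t^*)/\beta_j$ over $\beta_j>0$.

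As before, a report of infeasibility is not counted as an iteration.

*Lemma III.1.* Fix $\theta\in\Theta$. For all small $\varepsilon$, the bases with $I_{\mathcal A}\neq\emptyset$, ordered along the segment, form the same sequence $\mathcal A_0,\dots,\mathcal A_L$. Moreover:

1) Each member is optimal at some point of $\Theta$, and $\mathcal A_0$ does not depend on $\theta$.
2) An iteration leads from $\mathcal A_l$ to $\mathcal A_{l+1}$. At $\mathcal A_L$ the solver returns a basis that is optimal at $\theta$, or correctly reports infeasibility.
3) The sequence is determined by the signs of a fixed list of at most $(m+1)(mn_r+2)^2/2$ affine functions of $\theta$.

*Proof:* Each component of $v^{\mathcal A}(t)$ has the form $a(\varepsilon)+t\,b(\theta)$. Here $b$ is affine, and $a$ is a polynomial of degree at most $m$ whose coefficients do not depend on $\theta$. The functions $t$ and $1-t$ have the same form.

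The rows of $B^{\mathcal A}$ are independent. Hence, for small $\varepsilon$, no two of these $m+2$ functions vanish at the same $t$, and none vanishes identically. A nonempty $I_{\mathcal A}$ is therefore an interval of positive length, with $v^{\mathcal A}>0$ in its interior. There $\mathcal A$ is the only optimal basis, since the optimizer, its active constraints, and their multipliers are unique.

For small $\varepsilon$, the order of the roots of two such functions is determined by the signs of $b$, of $\tilde b$, and of the $m+1$ coefficients of $a\tilde b-\tilde ab$. These are affine in $\theta$. So the sequence does not depend on $\varepsilon$, and its first member is determined at $\theta_0$. Letting $\varepsilon\to0$ shows that each member is optimal somewhere on the segment, which proves 1).

Only $n_r$ bases can therefore occur. They contribute $c=mn_r+2$ functions, including $t$ and $1-t$. The number of signs needed is at most $c+(m+1)\binom c2\le(m+1)c^2/2$, which proves 3).

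For 2), let $\mathcal B$ be the result of an iteration. It has the same primal point as $\mathcal A$ at $t^*$, and $v^{\mathcal B}(t^*)\ge0$. In cases 1 and 2, $v_i^{\mathcal B}$ is a negative multiple of $v_i^{\mathcal A}$, by (3). In case 3, $s_i-\beta's_{\mathcal A}$ does not depend on $z$, so $s_j^{\mathcal B}=-s_i^{\mathcal A}/\beta_j$. In all cases the one vanishing component of $v^{\mathcal B}$ increases with $t$. Thus $I_{\mathcal B}$ begins at $t^*$.

If $\beta\le0$, then $s_i-\beta's_{\mathcal A}<0$ for every $z$ and every $t>t^*$. The perturbed problem is then infeasible at $t=1$. It is a relaxation of (1), so (1) is infeasible too. If instead $1\in I_{\mathcal A}$, letting $\varepsilon\to0$ shows that $\mathcal A$ is optimal at $\theta$. ■

Given a table, the solver computes $I_{\mathcal A}$ for each $\mathcal A\in\mathcal S\cup\{\mathcal A_0\}$ and starts from the rightmost nonempty interval. By property 3), its iteration count is constant on the cells of a hyperplane arrangement. Its worst case can therefore be certified by polyhedral computations, as in [1].

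For both solvers, inspecting one table entry or executing one iteration takes a number of flops polynomial in $n$, $m$, and $n_\theta$.

## IV. Achievable Tradeoff

### A. Table Construction Algorithm

Fix an integer budget $T\ge0$.

*Definition 3:* A run with more than $T$ iterations is an *overrun*. Its *window* is the set of the last $T+1$ bases that it reaches. The size of the smallest table with which the parametric solver has no overrun on $\Theta$ is denoted by $S^*(T)$.

Algorithm 1 stores one member of each window. The stored basis is usually an intermediate iterate rather than the optimal one.

> **Algorithm 1: Table Construction From Overruns.**
>
> **Input:** Problem (1), a solver from Section III, and the budget $T$.
>
> 1. Set $\mathcal S\leftarrow\emptyset$. Every basis has the default weight $\omega_{\mathcal A}=1/(T+1)$.
> 2. Receive $\theta$, select the start from $\mathcal S$, and run the solver to completion.
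> 3. If the run is an overrun with window $\mathcal R$:
>    - For $\mathcal A\in\mathcal R$, set $q_{\mathcal A}=1/(T+1)$ (*uniform draw*) or $q_{\mathcal A}=\omega_{\mathcal A}/\sum_{\mathcal B\in\mathcal R}\omega_{\mathcal B}$ (*weighted draw*).
>    - Draw one basis with these probabilities and add it to $\mathcal S$.
>    - For the weighted draw, set $\omega_{\mathcal A}\leftarrow\omega_{\mathcal A}+q_{\mathcal A}$ for all $\mathcal A\in\mathcal R$.
> 4. Go to Step 2.

*Lemma IV.1.* Consider the parametric solver, or the GI solver with the most-violated or first-violated rule.

1) The window of an overrun is disjoint from the table used for that run.
2) Over all parameters and all tables, there are at most $e^{4mn_\theta}$ different windows.

*Proof:* 1) Every member of the window comes after the starting basis. For the parametric solver, no later member of the sequence is stored. For the GI solver, later bases are dual feasible and have a larger objective value than every stored dual feasible basis.

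2) A list of $k$ affine functions on $\mathbb R^{n_\theta}$ has at most $\sum_{i\le n_\theta}2^i\binom ki\le(2k+1)^{n_\theta}$ sign vectors, zeros included.

For the parametric solver, the window is determined by the sequence in Lemma III.1. Since $mn_r+2\le4^m$, we have $2k+1\le32^m+1\le e^{4m}$.

For the GI solver, the selection at a basis compares the slacks with zero and with each other. This takes at most $m^2$ affine tests per basis. By (3), the values of $\tau$ at which the possible next events occur are affine in $\theta$ and depend only on $(\mathcal A,p)$. Comparing them takes at most $\binom m2$ tests per pair $(\mathcal A,p)$. Thus $k\le m^32^m$ signs and the starting basis determine the run. The number of runs is at most

$$
2^m(2m^32^m+1)^{n_\theta}\le 32^{mn_\theta}\le e^{4mn_\theta}.\qquad ■
$$

The next lemma isolates the sampling argument (cf. [21], [22]).

*Lemma IV.2.* Let $X$ be a finite set, and fix a family of at most $K$ subsets of $X$, each of size $T+1$. Start from $\mathcal S=\emptyset$. In each round an adversary, who sees all past draws, presents a member of the family that is disjoint from $\mathcal S$. One of its elements is added to $\mathcal S$ as in Algorithm 1. Let $0<\delta<1$ and $\Lambda\ge\ln(K/\delta)$. For each draw, the corresponding statement holds with probability at least $1-\delta$.

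1) With the uniform draw, there are at most $(2\Lambda+1)\#X/(T+1)$ rounds.
2) With the weighted draw, no element of $X$ belongs to more than

$$
\Gamma\triangleq(\Lambda+2)\ln\big((T+1)(\Lambda+2)\big) \tag{4}
$$

of the presented sets.

*Proof:* Let $c_x$ be the sum of the probabilities assigned to $x$ in the rounds so far, and let $c(\mathcal R)=\sum_{x\in\mathcal R}c_x$. Define

$$
\Phi=\sum_{\mathcal R:\ \mathcal R\cap\mathcal S=\emptyset}e^{c(\mathcal R)},
$$

where $\mathcal R$ ranges over the family.

Suppose that a round assigns total probability $a$ to a set $\mathcal R$ in this sum. Its term survives with probability $1-a$ and is then multiplied by $e^a$. As $(1-a)e^a\le1$, the process $\Phi$ is a nonnegative supermartingale with initial value at most $K$. By the maximal inequality, with probability at least $1-\delta$ it never reaches $K/\delta$. On this event, at all times,

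$$
c(\mathcal R)\le\Lambda\quad\text{for every member }\mathcal R\text{ of the family disjoint from }\mathcal S. \tag{5}
$$

1) A round with set $\mathcal R$ increases $\sum_xc_x$ by one. It increases $\sum_xc_x^2$ by $(2c(\mathcal R)+1)/(T+1)$. After $J$ rounds, (5) and the Cauchy–Schwarz inequality give

$$
\frac{J^2}{\#X}\le\sum_xc_x^2\le\frac{J(2\Lambda+1)}{T+1}.
$$

2) Here $\omega_x=c_x+1/(T+1)$. By (5), a presented set has total weight $\Omega\le\Lambda+1$. The round multiplies each of its weights by $1+1/\Omega$ and leaves each at most $\Lambda+2$. An element that belongs to $r$ presented sets therefore satisfies

$$
\frac1{T+1}\Big(1+\frac1{\Lambda+1}\Big)^r\le\Lambda+2.
$$

Since $\ln(1+1/(\Lambda+1))\ge1/(\Lambda+2)$, we obtain $r\le\Gamma$. ■

*Theorem IV.3.* Let $0<\delta<1$ and $\Lambda=4mn_\theta+\ln(1/\delta)$. Run Algorithm 1 on any finite or infinite sequence of parameters in $\Theta$, each of which may depend on all earlier draws. Let $J$ be the total number of overruns, which equals the final table size. Each of the following holds with probability at least $1-\delta$.

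1) For the GI solver with the most-violated or first-violated rule and the uniform draw,
$$J\le(2\Lambda+1)\frac{n_d}{T+1}.$$
2) For the parametric solver and the uniform draw,
$$J\le(2\Lambda+1)\frac{n_r}{T+1}.$$
3) For the parametric solver and the weighted draw, with $\Gamma$ as in (4),
$$J\le\Gamma\,S^*(T).$$

In 3), $S^*(T)$ can be replaced by the size of the smallest table that has no overrun on the parameters actually received.

*Proof:* By Lemma IV.1, the overruns are rounds of the process in Lemma IV.2, with $K\le e^{4mn_\theta}$. Taking for $X$ the bases counted by $n_d$ or by $n_r$ gives 1) and 2).

For 3), let $\mathcal S^*$ be a table with no overrun on the received parameters. Consider a parameter at which Algorithm 1 overruns. Its window consists of the last $T+1$ members of the sequence in Lemma III.1, and does not contain $\mathcal A_0$. With the table $\mathcal S^*$, the solver must start in this window. Hence every presented window meets $\mathcal S^*$. Each member of $\mathcal S^*$ lies in at most $\Gamma$ of them, so $J\le\Gamma\,\#\mathcal S^*$. ■

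*Remark 1:* Algorithm 1 does not need to know $n_r$, $n_d$, or any critical region in advance. For the parametric solver, Lemma III.1 allows the term $4mn_\theta$ in $\Lambda$ to be replaced by $n_\theta\ln\big(1+(m+1)(mn_r+2)^2\big)$.

*Remark 2:* The weights need not be stored. For each overrun of the parametric solver, keep its parameter, the first basis of its window, and the total weight $\Omega$. Membership of a basis in that window can then be decided by comparing two intervals $I_{\mathcal A}$. Its weight is $1/(T+1)$ times the product of the factors $1+1/\Omega$ over the windows that contain it. Each table entry thus needs $2m$ bits and $n_\theta+1$ real numbers.

### B. Certified Tables

Theorem IV.3 limits the number of overruns. A hard real-time guarantee requires provoking all of them before deployment.

*Corollary IV.4.* For every problem (1) and every $T\ge0$,

$$
S^*(T)\le(8mn_\theta+3)\frac{n_r}{T+1}. \tag{6}
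$$

For the GI solver with either of the two rules, a table without overruns exists within the same bound with $n_d$ in place of $n_r$.

*Proof:* As long as some parameter causes an overrun, give it to Algorithm 1. Each overrun adds a new basis, so the process ends with a table that has no overrun on $\Theta$. Apply Theorem IV.3 with $\delta=1/2$. ■

For the parametric solver, each of these parameters can be supplied by a polyhedral certification run. With the weighted draw, the final table is then certified, and with probability at least $1-\delta$ it is within the factor $\Gamma$ of the smallest one. Taking $T=\lceil\sqrt{n_r}\rceil$ in (6) gives the square-root bound on memory and flops stated in the introduction, including the cost of scanning the table.

For the GI solver, one table can serve all selection rules.

*Proposition IV.5.* There is a table of at most $(12mn_\theta+3)\,n_d/(T+1)$ bases with which the GI solver has no overrun on $\Theta$, however the violated constraints are selected.

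*Proof:* At each $\theta$, rank the dual feasible bases by decreasing $f(z^{\mathcal A})$, breaking ties in a fixed order. If there are at most $T+1$ of them, no overrun is possible. Otherwise, let $\mathcal R(\theta)$ consist of the first $T+1$. If the table meets $\mathcal R(\theta)$, then at most $T$ dual feasible bases have a larger value than the start. Again no overrun is possible.

The set $\mathcal R(\theta)$ is determined by the signs of the basic multipliers and of the pairwise differences of objective values. These are at most $4^m$ polynomials of degree at most two. By Warren's theorem in the form given in [23], $k\ge n_\theta$ polynomials of degree at most $D$ in $n_\theta$ variables have at most $(8eDk/n_\theta)^{n_\theta}$ sign vectors. For $k<n_\theta$ the bound $3^k$ suffices. There are thus at most $(44\cdot4^m)^{n_\theta}\le e^{6mn_\theta}$ sets $\mathcal R(\theta)$.

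Apply Lemma IV.2 with $\delta=1/2$, presenting such sets until the table meets all of them. ■

## V. Limits of Stored Warm Starts

For the lower bounds we give the GI solver much more freedom than in Section III-B.

*Definition 4:* A start is *available* from $\mathcal S$ at $\theta$ if it is dual feasible at $\theta$ and is either empty or contained in a member of $\mathcal S$.

The best available start may be chosen at no cost. This covers every lookup method. It also covers every procedure that restores dual feasibility by removing constraints from a stored basis.

### A. A Fixed Plant

Let $\gamma=10^{-5}$ and $\Theta=[-1,1]$. For a horizon $N\ge1$, consider

$$
\begin{aligned}
\min_u\quad&\tfrac12\sum_{k=1}^N\gamma^ku_k^2\\
\text{s.t.}\quad&x_{k+1}=12u_k-8\eta_k,\qquad x_1=\theta,\\
&\eta_{k+1}=2u_k+2\eta_k,\qquad\ \ \eta_1=1,\\
&x_k-u_k\le0,\quad -x_k-u_k\le0,\qquad k=1,\dots,N.
\end{aligned} \tag{7}
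$$

Eliminating the states gives an always feasible problem (1) with $n=N$, $m=2N$, and $n_\theta=1$. We write $(k,\varsigma)$ for the constraint $\varsigma x_k-u_k\le0$, where $\varsigma\in\{+,-\}$. For the first-violated rule, the constraints are listed from stage $N$ back to stage 1.

A stage is *free* in a basis if neither of its constraints belongs to the basis. The constraints of the first $k$ stages involve only $u_1,\dots,u_k$. Therefore

$$
\text{a basis contains at most $k$ constraints from the stages }1,\dots,k. \tag{8}
$$

Put $\xi_k=x_k/\eta_k$ and $\nu_k=u_k/\eta_k$. The dynamics become

$$
\xi_{k+1}=\varphi(\nu_k),\qquad \eta_{k+1}=2(1+\nu_k)\eta_k,\qquad \varphi(\nu)=\frac{6\nu-4}{1+\nu}.
$$

On $(-1,\infty)$ the function $\varphi$ is increasing and smaller than 6. Evaluating it at the endpoints gives

$$
\varphi\big([\tfrac37,1]\big)=[-1,1],\qquad
\varphi\big([-\tfrac1{50},\tfrac1{50}]\big)\subset[-4.5,-3.5],\qquad
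\varphi\big([3.5,4.5]\big)\subset[3.5,4.5]. \tag{9}
$$

Let $\sigma\in\{+,-\}^N$. By the first identity in (9), we can choose, backward in $k$, numbers $\xi_k^\sigma$ with

$$
\sigma_k\xi_k^\sigma\in[\tfrac37,1],\qquad \xi_{k+1}^\sigma=\varphi(|\xi_k^\sigma|).
$$

Define $\theta_\sigma=\xi_1^\sigma$ and $\mathcal A_\sigma=\{(k,\sigma_k):1\le k\le N\}$.

*Lemma V.1.* Let $\theta\in\Theta$. At every admissible point of (7), and at every stage $k$,

$$
\eta_k>0,\qquad \nu_k\ge-\tfrac1{50},\qquad \eta_{k+1}\ge1.96\,\eta_k.
$$

If both multipliers of stage $k$ are zero, then $|\nu_k|\le1/50$.

*Proof:* Let

$$
\mu_k=\gamma^{-k}\big(\pi_{(k,+)}+\pi_{(k,-)}\big),\qquad E_k=6\sum_{j=1}^{N-k}(2\gamma)^j\mu_{k+j}.
$$

The derivative $\partial x_{k+j}/\partial u_k$ is $12$ for $j=1$ and $-4\cdot2^j$ for $j\ge2$. Its modulus is at most $6\cdot2^j$. Stationarity with respect to $u_k$ thus gives

$$
|u_k-\mu_k|\le E_k. \tag{10}
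$$

If $\mu_k>0$, admissibility gives $u_k\le|x_k|$. Hence, in all cases, both $|u_k|$ and $\mu_k$ are at most $|x_k|+E_k$. With $r_k=\max\{|x_k|,6|\eta_k|\}$, it follows that

$$
r_{k+1}\le12|u_k|+12|\eta_k|\le14r_k+12E_k.
$$

We show by backward induction that $E_k\le r_k/300$. We have $E_N=0$. If the bound holds at stage $k+1$, then

$$
E_k=2\gamma(6\mu_{k+1}+E_{k+1})\le14\gamma r_{k+1}\le196\gamma r_k+168\gamma E_k,
$$

which implies the bound at stage $k$.

Now argue forward from $\eta_1=1$ and $|\xi_1|\le1$. If $\eta_k>0$ and $|\xi_k|\le6$, then $r_k=6\eta_k$ and $E_k\le\eta_k/50$. The claims about $\nu_k$ follow from (10). In turn, $\eta_{k+1}\ge1.96\,\eta_k$ and $-4.5\le\xi_{k+1}<6$. ■

*Lemma V.2.* Consider an admissible point and a basis $\mathcal A$ with first free stage $j$, where $j=N+1$ if no stage is free. Suppose that, in the stages $1,\dots,l$, the constraints of $\mathcal A$ hold with equality and all other multipliers are zero. Then for $k\le l$:

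1) If $k>j$, then $3.5\le|\xi_k|\le4.5$, and $\xi_k<0$ if and only if stage $k-1$ is free.
2) If $k\le j$ and $\theta=\theta_\sigma$, then $\xi_k=\xi_k^\sigma$.
3) In either case, if $(k,\varsigma)\in\mathcal A$, then $\varsigma$ is the sign of $\xi_k$ and $\nu_k=|\xi_k|$.

*Proof:* We use induction on $k$, starting from $\xi_1=\theta$. Once 1) or 2) holds at stage $k$, we have $|\xi_k|\ge3/7$. A constraint $(k,\varsigma)\in\mathcal A$ gives $\varsigma\xi_k=\nu_k\ge-1/50$, which proves 3).

If stage $k$ is free, then $|\nu_k|\le1/50$ and $\xi_{k+1}\in[-4.5,-3.5]$ by (9). If it is not free and 1) or 2) applies, then $\xi_{k+1}=\varphi(|\xi_k|)$. This number lies in $[3.5,4.5]$ in case 1) and equals $\xi_{k+1}^\sigma$ in case 2). ■

*Lemma V.3.* For problem (7),

$$
2^N\le n_r<2^{N+1},\qquad n_d\le(N+2)2^{N-1}.
$$

At $\theta_\sigma$, the only optimal basis is $\mathcal A_\sigma$, and its multipliers are positive. At any other basis that is dual feasible at $\theta_\sigma$, both selection rules choose the violated constraint of the last free stage.

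*Proof:* Apply Lemma V.2 with $l=N$ to a dual feasible basis with first free stage $j$. By (8), each stage before $j$ contributes exactly one constraint. The signs after $j$ are determined by the pattern of free stages. Consequently

$$
n_d\le2^N+\sum_{j=1}^N2^{j-1}2^{N-j}=(N+2)2^{N-1}.
$$

A free stage $k>j$ has exactly one violated constraint, and its violation is

$$
(|\xi_k|-\nu_k)\eta_k\in[3.48\,\eta_k,\ 4.52\,\eta_k]. \tag{11}
$$

An optimal basis therefore has at most one free stage. This gives $n_r\le2^N+\sum_{j=1}^N2^{j-1}<2^{N+1}$.

Now let $\theta=\theta_\sigma$. If $j\le N$, stage $j$ also has exactly one violated constraint, with violation in $(0,1.02\,\eta_j]$. Stages that are not free satisfy $u_k=|x_k|$ and have no violation. So an optimal basis has no free stage, and it equals $\mathcal A_\sigma$. Hence $n_r\ge2^N$. Its multipliers are positive by Lemma V.1, since $\nu_k\ge3/7$.

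Finally, $1.96\cdot3.48>4.52$, so by (11) the violations increase strictly from each free stage to the next. The most-violated rule thus chooses the last free stage. The first-violated rule does so because of the order of the constraints. ■

*Lemma V.4.* Let $\theta=\theta_\sigma$. Consider a GI iteration that adds a constraint at the last free stage $l$.

1) No constraint of an earlier stage is dropped.
2) The dropped constraints are those of the stages $i,\dots,N$, for some $i$ with $l<i\le N+1$.
3) If there is a free stage before $l$, then $i=l+1$.
4) If $l$ is the only free stage, then $i\le k$ for every $k\in\{l+2,\dots,N\}$ with $\sigma_k=-$.

*Proof:* Suppose that the constraint of a stage $k\ne l$ is dropped. At that moment it still holds with equality, and both multipliers of the stage are zero. Lemma V.1 and (9) give

$$
|\xi_k|=|\nu_k|\le\tfrac1{50},\qquad \xi_{k+1}\le-3.5. \tag{12}
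$$

At the first drop in a stage $k<l$, Lemma V.2 would still apply to the stages $1,\dots,l-1$. It would give $|\xi_k|\ge3/7$, contradicting (12). This proves 1).

By Lemma V.2, the iteration starts with the signs $-,+,+,\dots,+$ at the stages $l+1,\dots,N$. When a stage $k$ with $l<k<N$ is dropped, $(k+1,+)$ cannot be in the working set. Otherwise (12) would give $\nu_{k+1}=\xi_{k+1}\le-3.5$, contradicting Lemma V.1. So stage $k+1$ has already been dropped, which proves 2).

Now apply Lemma V.2 to the basis at the end of the iteration. If a stage before $l$ is free, stage $l+1$ could only have the sign $+$, so $(l+1,-)$ has been dropped. This proves 3). If no stage before $l$ is free, every retained stage $k$ has the sign $\sigma_k$. This proves 4). ■

### B. Matching Lower Bound

*Theorem V.5.* Consider problem (7). In 1) and 2), the GI solver uses the most-violated rule, or the first-violated rule with the stages listed backward.

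1) For every table with $1\le S<2^N$, there is a $\theta\in\Theta$ at which the GI solver needs at least
$$
\frac{2^N}{8S}\ \ge\ \max\Big\{\frac{n_r}{16S},\ \frac{n_d}{4(N+2)S}\Big\} \tag{13}
$$
iterations from every available start.
2) Suppose that fewer than $2^N$ critical regions are stored and the GI solver is started cold outside them, as in WCPE. Then some $\theta\in\Theta$ needs at least $2^{N-1}$ iterations.
3) For the parametric solver and every choice of $\theta_0$,
$$
S^*(T)\ge\frac{n_r}{4(T+1)}-1.
$$

*Proof:* We first show that at $\theta_\sigma$, for $i\le N$,

$$
\text{the start }\{(k,\sigma_k):k<i\}\text{ needs at least }2^{N-i}\text{ iterations.} \tag{14}
$$

Read the stages $i+1,\dots,N$ as a binary number, with digit 0 for a free stage and with stage $N$ least significant. The number starts at zero. As long as one of these stages is free, Lemmas V.3 and V.4 show that an iteration turns the last 0 into a 1 and all later digits into 0. It therefore adds one to the number. Stage $i$ is filled only after $2^{N-i}-1$ such iterations, which proves (14).

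1) Let $k=\lfloor\log_2S\rfloor+1$, so that $S<2^k\le2S$ and $k\le N$. By (8), a stored basis contains $\{(1,\sigma_1),\dots,(k,\sigma_k)\}$ for at most one choice of signs. Choose $\sigma_1,\dots,\sigma_k$ so that no stored basis contains this set. If $k+2\le N$, put $\sigma_{k+2}=-$. The other signs are arbitrary.

By Lemma V.2, every available start at $\theta_\sigma$ has its first free stage at some $l\le k$. So at least one iteration is needed. If $k+2>N$, this proves the claim, because then $2^N/(8S)\le1$.

Otherwise, by Lemma V.4, the run reaches a basis in which $l$ is the only free stage. The next iteration ends at a basis of the form in (14), with $i\le k+2$. At least $2^{N-k-2}\ge2^N/(8S)$ iterations remain. The inequality in (13) follows from Lemma V.3.

2) Each $\theta_\sigma$ lies only in the region of $\mathcal A_\sigma$. One of these $2^N$ regions is not stored. Apply (14) with $i=1$.

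3) The sequence of Lemma III.1 for $\theta_\sigma$ ends at $\mathcal A_\sigma$. It is an initial part of the sequence for $\theta=1$ or for $\theta=-1$. If there is no overrun, every $\mathcal A_\sigma$ comes at most $T$ positions after a member of $\mathcal S\cup\{\mathcal A_0\}$ in one of these two sequences. Hence $2(S+1)(T+1)\ge2^N>n_r/2$. ■

Here $m=2N$ and $n_\theta=1$. For $1\le T<2^{N-3}$, Corollary IV.4 is therefore tight within a factor $O(N)$ for the parametric solver and $O(N^2)$ for the GI solver.

The same lower bounds apply to the number of overruns of any online scheme that starts with an empty table and stores one basis per overrun. While the table is too small, some parameter causes another overrun.

*Remark 3:* Multiplying all variables of stage $k$ by $\gamma^{k/2}$ turns (7) into an undiscounted problem for a fixed Schur stable plant. Each constraint is only multiplied by a positive number. The results for the first-violated rule and the parametric solver thus hold without discounting. The result for the most-violated rule uses the scaling in (7).

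*Remark 4:* The bound (13) applies to any predictor of starting bases that has at most $S$ different outputs on $\Theta$, whether or not it stores them. For example, a ReLU network with $L$ hidden layers of width $q$ has at most $(q+1)^L$ affine pieces on an interval (cf. [24]). Suppose that it predicts a basis by thresholding one output per constraint. Then $S\le(2N+1)(q+1)^L$, so bounded depth and polynomial width leave an exponential worst case.

### C. Arbitrary Selection Rules

Theorem V.5 depends on the selection rule: choosing the earliest violated stage solves (7) at $\theta_\sigma$ in $N$ iterations. The next result shows that a table cannot repair the bad instances of any rule.

*Theorem V.6.* Let $P$ be a strictly convex QP with $m_0$ constraints, and let $N\ge1$. There is a problem (1) with two parameters and $m_0+2N$ constraints that has the following property.

For every table of fewer than $2^N$ bases, there is a parameter at which every GI run, from every available start and with any selections, ends with a complete cold-start run on $P$. During that final part, the violated constraints, their violations, and the constraints dropped after each selection are exactly those of $P$.

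*Proof:* After a translation, $P$ minimizes $\frac12y'H_0y$ subject to $G_0y\le w_0$. Let $h(u)=\sum_k\gamma^ku_k$, and choose $C>3\gamma^{-N}\|w_0\|_\infty$.

Add $\frac12y'H_0y$ to the cost of (7). Introduce a second parameter $\vartheta\in[0,1]$ and the constraints

$$
G_0y\le w_0+C\big(\vartheta-h(u)\big)\mathbf 1, \tag{15}
$$

where $\mathbf 1$ is the vector of ones. Let $u^\sigma$ be the optimizer of (7) at $\theta_\sigma$. Since $0\le u_k^\sigma\le4^{k-1}$, we have $h(u^\sigma)\in[0,1]$.

By (8), a stored basis contains at most one set $\mathcal A_\sigma$. Choose $\sigma$ so that none contains $\mathcal A_\sigma$, and fix the parameters at $(\theta_\sigma,h(u^\sigma))$.

*Step 1: The constraints (15) are slack until $\mathcal A_\sigma$ is reached.* Let $\mathcal B\ne\mathcal A_\sigma$ be a basis of (7) that is dual feasible at $\theta_\sigma$. Let $u$ be its primal point and $j\le N$ its first free stage. Lemmas V.1 and V.2 give

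- $u_k=u_k^\sigma$ for $k<j$;
- $u_j^\sigma-u_j\ge(\frac37-\frac1{50})\eta_j$;
- $u_k\le4.5\cdot11^{k-j}\eta_j$ for $k>j$.

Since $u^\sigma\ge0$ and $\eta_j\ge1$,

$$
h(u^\sigma)-h(u)\ge\gamma^j\eta_j\Big(0.4-4.5\sum_{i\ge1}(11\gamma)^i\Big)\ge\frac{\gamma^N}{3}.
$$

Thus $(u,0)$ satisfies all constraints (15) strictly.

*Step 2: Every run passes through the basis $\mathcal A_\sigma$.* Let $\mathcal A$ be a dual feasible basis of the combined problem that does not contain $\mathcal A_\sigma$. Minimize the cost of (7) subject only to those inequalities of (7) that belong to $\mathcal A$. The minimizer $u$ is the primal point of a dual feasible basis $\mathcal B\subseteq\mathcal A$ of (7), and $\mathcal B\ne\mathcal A_\sigma$.

By Step 1, $(u,0)$ also minimizes the combined cost subject to all inequalities in $\mathcal A$. It is therefore the primal point of $\mathcal A$. Since (15) is strict there, $\mathcal A$ contains no constraint from (15).

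An available start does not contain $\mathcal A_\sigma$. Until the working set does, it consists of constraints of (7), and only such constraints are violated. At least one is violated by Lemma V.3, and infeasibility cannot be reported because (7) is feasible. So the run reaches exactly the basis $\mathcal A_\sigma$, with $u=u^\sigma$ and $y=0$.

*Step 3: The rest of the run is a run on $P$.* While $\mathcal A_\sigma$ stays in the working set, $u=u^\sigma$ and (15) reads $G_0y\le w_0$. Let $\pi^0\ge0$ be the multipliers of (15). By stationarity in $u$, the multiplier of $(k,\sigma_k)$ exceeds its positive value in (7) by $C(\mathbf 1'\pi^0)\gamma^k\rho_k$, where

$$
\rho_k=1+\sum_{j=1}^{N-k}\sigma_{k+j}\,\gamma^j\rho_{k+j}\,\frac{\partial x_{k+j}}{\partial u_k}.
$$

The derivatives have modulus at most $6\cdot2^j$, so backward induction gives $\frac12\le\rho_k\le\frac32$. Hence no constraint of $\mathcal A_\sigma$ is ever dropped, and the other constraints of (7) remain satisfied. The equations that govern $y$ and $\pi^0$ are those of the GI solver on $P$, started from the empty set. ■

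Consider any rule that depends only on the current violations and the order of the violated constraints. By Theorem V.6, its worst case with $m$ constraints and the best table of size $S\ge1$ is at least its cold-start worst case with $m-2\lfloor\log_2S\rfloor-2$ constraints. In particular, tables of size $2^{o(m)}$ give such a rule a polynomial worst case only if it has one without a table.

## VI. Example

Take (7) with $N=3$ and $\theta=1$, which corresponds to $\sigma=(+,+,+)$. Table I shows the cold-start run that follows from Lemmas V.2–V.4. Each basis is written as its three signs, with 0 for a free stage.

**TABLE I. GI Run for Problem (7) With $N=3$ and $\theta=1$**

| Iteration | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Basis | $0\,0\,0$ | $0\,0\,{-}$ | $0\,{-}\,0$ | $0\,{-}\,{+}$ | ${+}\,0\,0$ | ${+}\,0\,{-}$ | ${+}\,{+}\,0$ | ${+}\,{+}\,{+}$ |

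Suppose that the table contains only $(+,-,+)$. This basis is optimal at another parameter and differs from the solution in one stage. Its dual feasible subsets at $\theta=1$ are the bases at iterations 0, 2, 3, and 4. The best of them still needs three iterations.

The effect grows quickly with the horizon. For $N=40$, Theorem V.5 shows that every table of $10^6$ bases leaves a parameter that needs more than $137\,000$ iterations. WCPE with $10^{12}$ stored regions still has a worst case of at least $2^{39}$ iterations.

## VII. Conclusion

For tables of starting bases, memory and worst-case iterations are inversely proportional, up to factors polynomial in the dimensions. Their product is governed by $n_r$ for the parametric solver, and by $n_d$ for the GI solver with its two standard rules. Storing a random iterate after each overrun attains this tradeoff without the explicit solution. For the parametric solver, a weighted draw also comes within a polynomial factor of the best table for each individual problem.

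The lower bounds concern stored starting sets. They do not cover schemes that remove constraints depending on the parameter, or solvers of a different type. It remains open whether the polynomial gaps can be closed, and whether the guarantee for individual problems extends to the GI solver.
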